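# NP-Hardness of Identifiable Robust Subspace Recovery and Unique Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational threshold of robust subspace recovery for points in general position, assuming only $\mathrm{NP}\ne\mathrm{RP}$. Hardt and Moitra showed that a $d$-dimensional subspace of $\mathbb R^D$ can be recovered efficiently if it contains more than a $d/D$ fraction of such points. They asked whether hardness below this fraction can be based on a standard assumption when $d<D-1$. We prove that recovery is NP-hard at fraction $(1-o(1))d/D$ for all $D^\gamma\le d\le D-D^\gamma$, under the same general position condition that their algorithm uses. The proof constructs a subspace of $\mathbb F^N$ that hides a vector with at most $N^\gamma$ nonzero entries, while every vector not parallel to it has at least $N^{1-\gamma}$. As applications, learning an identifiable parity is NP-hard at adversarial noise rate $d^{-1+\gamma}$, and Euclidean bounded distance decoding is NP-hard at $N^{-1/2+\gamma}$ times the minimum distance.

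## 1 Introduction

*Robust subspace recovery* (RSR) asks for a linear subspace that contains one part of a dataset, the inliers, when the remaining points are outliers. Guarantees for RSR usually combine two hypotheses. The first makes the subspace identifiable, and the second limits the fraction of outliers. Efficient algorithms need a much stricter limit than identifiability does, and one would like to know whether this is unavoidable.

A lower bound that answers this question must keep the first hypothesis. This is the main difficulty. Reductions built from local gadgets create many small linear dependencies, whereas the algorithms assume that the only unexpected dependencies come from the hidden subspace. We give a reduction that has no spurious dependencies.

The same difficulty arises when a linear model is learned from corrupted labels. There, identifiability means that the corruption is much smaller than the distance between any two models. Our reduction applies to these problems as well.

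### 1.1 Background

Let $\mathcal X$ consist of $m$ points in $\mathbb R^D$ with rational coordinates. Of these, $m_{\rm in}$ lie on an unknown $d$-dimensional subspace $L_\star$, and $m_{\rm out}$ lie outside it. Hardt and Moitra [9, Condition 2.1] assume the general position condition

$$\text{any $D$ points of $\mathcal X$ are linearly independent if and only if at most $d$ of them are inliers.}\tag{GP}$$

The level of corruption is measured by the dimension-scaled signal-to-noise ratio

$$\mathsf{SNR}=\frac{m_{\rm in}/d}{m_{\rm out}/(D-d)}.$$

We have $\mathsf{SNR}>1$ exactly when $m_{\rm in}/m>d/D$, and $\mathsf{SNR}\ge 1-\varepsilon$ implies $m_{\rm in}/m\ge(1-\varepsilon)d/D$.

Under (GP), the subspace can be found in deterministic polynomial time whenever $\mathsf{SNR}>1$ [9, Theorem 1.5]. Below this threshold, the same paper proves hardness under the Small Set Expansion hypothesis, for instances that need not satisfy (GP). It poses hardness for $d<D-1$ under standard assumptions as an open question.

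All problems considered here are search problems with a promise. We call such a problem *NP-hard* if a randomized polynomial-time algorithm that solves every promised instance with probability $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$.

### 1.2 Contributions

The following hold for every sufficiently small fixed $\gamma>0$.

1. RSR is NP-hard under (GP) with $\mathsf{SNR}\ge1-o(1)$, for every subspace dimension between $D^\gamma$ and $D-D^\gamma$ (Theorem 4). This answers the question of [9], with upper and lower bounds that concern the same class of datasets.
2. Over $\mathbb Q$ and over every fixed finite field, it is NP-hard to find a nonzero vector of weight at most $N^\gamma$ in a subspace of $\mathbb F^N$, even if all vectors not parallel to it have weight at least $N^{1-\gamma}$ (Theorem 3).
3. It is NP-hard to find a parity on $d$ bits that mislabels at most a $d^{-1+\gamma}$ fraction of a sample, even if every other parity mislabels nearly half of it (Theorem 5). The exponent $-1$ is optimal.
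4. Euclidean bounded distance decoding and the unique shortest vector problem are NP-hard with gap $N^{1/2-\gamma}$ (Theorem 6). The best previous gap that we know of is an arbitrary constant.

### 1.3 Review of Directly Related Work

Lerman and Maunu [13] survey RSR. Besides the algorithms of [9], Tyler's M-estimator succeeds when $\mathsf{SNR}>1$ under related general position assumptions [23, 14]. Khachiyan [11] proved NP-hardness in the hyperplane case $d=D-1$.

Dumer, Micciancio and Sudan [5] proved that decoding linear codes is hard beyond half the minimum distance. The closest work on uniqueness promises is by Kudria and Luo [12]. They prove NP-hardness of the unique shortest vector problem and of bounded distance decoding for every constant gap. They obtain some polynomial gap in $\ell_p$ for $p>2$, and they also treat codes. The approximation versions of the shortest vector and minimum distance problems carry no uniqueness promise; see [24] for recent progress on them.

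Our proof uses several earlier ideas. Linearizing quadratic equations inside a tensor code is due to Austrin and Khot [1] and to Bhattiprolu, Guruswami, Lee and Ren [3], who also use kernels of random integer matrices. Counting zero patterns through sparse descriptions follows Golovnev, Regev and Weinstein [7]. Our final subspace is a Tanner code, analyzed by a unique-neighbor argument [20, 19]. Theorem 2 is a variant of the somewhere condensers of Barak et al. [2]. The idea of making such condensers linear with dimension expanders and the polynomial Freiman–Ruzsa theorem is due to Li and Zhong [15].

### 1.4 Notation

The field $\mathbb F$ is $\mathbb Q$ or a fixed finite field, and $\overline{\mathbb F}$ is its algebraic closure. We write $[n]=\{1,\dots,n\}$. The weight $\|z\|_0$ is the number of nonzero entries of $z$, and the support of a subspace is the union of the supports of its vectors. A *form* is a homogeneous polynomial. Asymptotic statements refer to growing instance size with all constants fixed.

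## 2 A Subspace That Encodes Graph Coloring

We reduce from 3-coloring a graph $G$ with $w$ vertices. Section 2.1 encodes colorings by a random quadratic system, and Section 2.2 linearizes it. Section 2.3 then couples many copies of the linearized system.

### 2.1 A Random Quadratic System

Fix an integer $A\ge2$. Define the constants

$$\kappa=126A,\qquad B=32\kappa,\qquad r_0=2(\kappa+2)B,\qquad t=2r_0+1,$$

and the polynomially bounded integers

$$S=w^A,\qquad q=(2S)^6,\qquad M=(6q)^{21}w^{-16},\qquad n=3wM.$$

For large $w$ we have $S\le n\le S^{126}=w^\kappa$. There are $n$ variables $x_1,\dots,x_n$, with $M$ of them assigned to each pair of a vertex and a color. The $3M$ variables of a vertex form its *block*. We draw three independent random objects.

- **A sparse matrix $H_1$.** It has 21 layers of $q$ rows. In each layer, every variable has a positive and a negative *socket*, and each socket receives an independent uniform value in $[q]$. If the two values are $a$ and $b$, the variable's column in that layer is the $a$th unit vector minus the $b$th.
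- **A dense matrix $H_2$.** Its $j$th column is $\omega_j-\omega_j'$, where all $\omega_j,\omega_j'$ are independent and uniform in a set $\Omega$. We take $\Omega=[w]^w$ if $\mathbb F=\mathbb Q$, and $\Omega=\mathbb F^{\,w\lceil\log_{|\mathbb F|}w\rceil}$ otherwise.
- **A graph $\Gamma$ on $[n]$.** Each edge is present independently with probability $\pi=\lceil\ln w\rceil/w$.

Let $u$ be the sum of the variables in the first block. Let $I\subset\mathbb F[x_1,\dots,x_n]$ be the ideal generated by:

1. the entries of $H_1x$ and $H_2x$, and each block sum minus $u$;
2. the products $x_jx_{j'}$, $j\ne j'$, for which $j$ and $j'$ share a block, or are adjacent in $\Gamma$, or give the same color to adjacent vertices of $G$;
3. some further linear forms, called *isolating forms*, which are chosen in Lemma 1.

A *solution* is a common zero $e$ of $I$ with $u(e)=1$. A solution has exactly one nonzero entry in each block, and this entry equals 1. It therefore describes a proper coloring of $G$. Multiplying a block sum by one of its variables shows that

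$$x_j^2\equiv u\,x_j \pmod I.\tag{2.1}$$

### 2.2 Moment Vectors

Let $\mathcal L_i$ be the space of linear functionals on forms of degree $i$ that vanish on the degree-$i$ part of $I$. We store such a *moment vector* as the list of its values on monomials. For a linear form $f$ and $L\in\mathcal L_i$, define $f\cdot L\in\mathcal L_{i-1}$ by $(f\cdot L)(g)=L(fg)$. We call $x_j\cdot L$ the $j$th *slice* of $L$, and we set

$$\Sigma(L)=\{j:x_j\cdot L\ne0\}.$$

Evaluation at a solution $e$ is a nonzero moment vector in every degree. We denote it by $\mathrm{ev}_e$, so that $f\cdot\mathrm{ev}_e=f(e)\,\mathrm{ev}_e$. When $e$ is the only solution, the multiples of $\mathrm{ev}_e$, including zero, are called *trivial*.

### 2.3 Coupling Moment Vectors

Let $\nu=2\lceil\log_2(2n+1)\rceil$. Let $V$ be a vector space over $\mathbb F_2$ with $\nu$-dimensional subspaces $V_1,\dots,V_\tau$, to be chosen in Theorem 2.

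Identify $V_i$ with $(\mathbb F_{2^{\nu/2}})^2$ and consider the subset $\mathcal S_i=\{(\alpha,\alpha^3)\}$, which contains $0$. The sum of two distinct elements of $\mathcal S_i$ determines the unordered pair, because it determines $\alpha+\alpha'$ and $\alpha\alpha'$. Fix injections $h_{i,1},h_{i,2}:[n]\to\mathcal S_i\setminus\{0\}$ with disjoint images. For a function $P:V\to\mathcal L_t$, define

$$(\Psi_{i,0}P)(\sigma)=u\cdot P(\sigma),\qquad (\Psi_{i,b}P)(\sigma)=\sum_{j=1}^n x_j\cdot P(\sigma+h_{i,b}(j))\quad(b=1,2).$$

The subspace $\mathcal C$ consists of all families of functions $P_a:V\to\mathcal L_t$, indexed by $a\in\{0,1,2\}^\tau$, that satisfy

$$\Psi_{i,a_i'}P_a=\Psi_{i,a_i}P_{a'}\quad\text{whenever $a$ and $a'$ differ only in coordinate $i$},\tag{2.2}$$

$$P_{\mathbf 0}(\sigma)=0\quad\text{for all }\sigma\ne0.\tag{2.3}$$

Its vectors have $N_0=3^\tau|V|\binom{n+t-1}{t}$ coordinates. We also define the linear functional $\varphi(P)=P_{\mathbf 0}(0)(u^t)$, which has integer coefficients.

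## 3 Theory

Section 3.1 shows that a nontrivial moment vector has many nontrivial slices. Section 3.2 chooses the $V_i$ so that one nontrivial moment vector forces many others through (2.2). Section 3.3 combines these facts, and Section 3.4 deduces the hardness of RSR. The proofs are in the Supplementary Material.

### 3.1 Isolation and Rigidity

The random constraints leave solutions in place, and one of them can be isolated.

**Lemma 1.** *There is a constant $c_{\mathbb F}>0$ and a randomized polynomial-time procedure that lists choices of isolating forms, with the following property. If $G$ is 3-colorable and $w$ is large, then with probability at least $c_{\mathbb F}$, taken also over $H_1,H_2,\Gamma$, some listed choice leaves exactly one solution.*

The vector $\mathrm{ev}_e$ has $w$ nonzero slices. Linearization creates other moment vectors, but they all have far more.

**Theorem 1.** *With probability $1-o(1)$ over $H_1,H_2,\Gamma$, the following holds for every choice of isolating forms that leaves exactly one solution. Every nontrivial $L\in\mathcal L_t$ has at least $S-w$ nontrivial slices.*

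The three random objects have separate roles. The matrix $H_1$ limits the number of possible zero patterns of a moment matrix. The graph $\Gamma$ excludes all of the dense patterns. The matrix $H_2$ confines the remaining slices to constant dimension, where linearization is exact.

### 3.2 Spreading Families

Let $\mathcal V$ be a family of subspaces of an $\mathbb F_2$-vector space $V$. We call $\mathcal V$ *$(\delta,\delta')$-spreading* if every nonempty $U\subset V$ with

$$|U\cap(\sigma+V')|\ge|V'|^\delta\quad\text{for all }\sigma\in U,\ V'\in\mathcal V$$

satisfies $|U|\ge|V|^{\delta'}$.

**Theorem 2.** *For every $\theta\in(0,1/2)$ there are integers $K,\tau_1\ge1$ with the following property. For every fixed integer $p\ge1$, one can sample in time $\mathrm{poly}(\nu)$ a family of $p\tau_1$ subspaces of $\mathbb F_2^{pK\nu}$, each of dimension $\nu$, that is $(1/300,\,1-\theta)$-spreading with probability $1-o(1)$.*

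### 3.3 An Isolated Sparse Vector

Let $\mathcal C\subset\mathbb F^N$ be a subspace and $\varphi$ a linear functional with integer coefficients. We call $(\mathcal C,\varphi)$ *$\gamma$-good* if there is a vector $v\in\mathcal C$ with

$$\varphi(v)=1,\qquad\|v\|_0\le N^\gamma,\qquad\|z\|_0\ge N^{1-\gamma}\ \text{ for all }z\in\mathcal C\setminus\mathbb Fv.$$

For $\mathbb F=\mathbb Q$ we also require $v\in\mathbb Z^N$ and $\|v\|_1\le N^\gamma$.

**Theorem 3.** *For every $\gamma\in(0,1/2)$ there are constants $C,c>0$ and a randomized algorithm with the following behavior. Given a graph $G$ on $w$ vertices and an integer $N\ge(2w)^C$, it lists pairs $(\mathcal C,\varphi)$ with $\mathcal C\subset\mathbb F^N$ in time $\mathrm{poly}(N)$. If $G$ is 3-colorable, then with probability at least $c$ some listed pair is $\gamma$-good, and a proper coloring of $G$ can be computed from its vector $v$ in polynomial time.*

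To prove a problem NP-hard, it now suffices to use a solver for it to find $v$ from a good pair with constant probability. We run this procedure on every listed pair with a polynomial time limit, and we accept only after verifying a coloring. Repetition then places 3-colorability in RP.

### 3.4 Hardness of Robust Subspace Recovery

**Theorem 4.** *Fix $\gamma\in(0,1/2)$. Let $d=d(D)$ be computable in time $\mathrm{poly}(D)$ and satisfy $D^\gamma\le d\le D-D^\gamma$ for large $D$. Put $\mu=\min(d,D-d)$. It is NP-hard to find $L_\star$, even under the promise that*

1. *the dataset satisfies (GP);*
2. *$\mathsf{SNR}\ge1-8\mu^{-\gamma/2}$;*
3. *$L_\star$ contains $d+\lceil\mu^{1-\gamma}\rceil$ points, and every other $d$-dimensional subspace contains at most $d$.*

Together with [9], this shows that $\mathsf{SNR}=1$ is the computational threshold under (GP), unless $\mathrm{NP}=\mathrm{RP}$. Some restriction on $d$ is needed, since exhaustive search takes polynomial time when $d$ is bounded.

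## 4 Application: Learning with Adversarial Noise

A good pair gives a regression problem. Let the columns of $X$ be a basis of $\mathcal C\cap\ker\varphi$, and compute any $y\in\mathcal C$ with $\varphi(y)=1$. Then, for some $\beta$,

$$y=X\beta+v,\qquad\text{and}\qquad\|Xz\|_0\ge N^{1-\gamma}\ \text{ for all }z\ne0.\tag{4.1}$$

Finding $\beta$ reveals $v$, which proves the following statement.

**Corollary 1.** *Fix $\gamma\in(0,1/2)$. Over $\mathbb Q$ and over every fixed finite field, it is NP-hard to correct $N^\gamma$ errors in a given linear code of length $N$ and minimum distance at least $N^{1-\gamma}$.*

Section 4.1 strengthens the distance promise for parities. Section 4.2 treats integer models with small additive noise.

### 4.1 Parities

Call a sample in $\mathbb F_2^d$ *$\varepsilon$-balanced* if every nonzero parity equals 1 on a fraction of the sample that is within $\varepsilon$ of $1/2$.

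**Theorem 5.** *Fix $\gamma\in(0,1)$ and $C\ge1$. Suppose we are given a $d^{-C}$-balanced sample in $\mathbb F_2^d$, with labels that disagree with some parity on at most a $d^{-1+\gamma}$ fraction of the sample. It is NP-hard to find this parity.*

At noise rate $O(\log d/d)$, the parity can be found in polynomial time by Gaussian elimination on random subsamples [17]. Brakerski et al. [4] show that the problem for balanced codes at noise rate about $\log^2d/d$ can be solved with an SZK oracle, so it is unlikely to be NP-hard there. Theorem 5 comes within a factor $d^\gamma$ of both rates.

### 4.2 Integer Regression

For $X\in\mathbb Z^{N\times k}$ of full column rank, let $\lambda_1(X)=\min\{\|Xz\|_p:z\in\mathbb Z^k\setminus\{0\}\}$. Estimating an integer coefficient vector when the noise is small compared to $\lambda_1(X)$ is the bounded distance decoding problem.

**Theorem 6.** *Fix $1\le p<\infty$ and $0<\gamma<1/p$. The following problems are NP-hard.*

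1. *Given $X$ and $y$ such that $\|y-X\beta\|_p\le N^{-1/p+\gamma}\lambda_1(X)$ for some $\beta\in\mathbb Z^k$, find such a $\beta$.*
2. *Given a lattice in $\mathbb Z^N$ with a shortest nonzero vector $v$ such that all lattice vectors not parallel to $v$ have $\ell_p$ norm at least $N^{1/p-\gamma}\|v\|_p$, find $\pm v$.*

The rank is at most $N$, so both statements also hold with the rank in place of $N$ in the gap. For $p=2$, the exponent $1/2$ is the one at which the corresponding gap problems enter coAM [6].

## 5 Conclusion

Under the general position condition of Hardt and Moitra, RSR changes from polynomial-time solvable to NP-hard at inlier fraction $d/D$. The underlying construction also gives the optimal noise exponent for identifiable parities, and polynomial hardness of Euclidean unique decoding.

The results have several limitations. First, the datasets in Theorem 4 have $(1+o(1))D$ points and $(1+o(1))d$ inliers. We do not prove NP-hardness under (GP) with, say, $2d$ inliers near the threshold. For the same reason, we do not recover the constant-factor inapproximability of the number of inliers that [9] derives from Small Set Expansion. Second, the reductions are randomized, and their running times are polynomials of very large degree. Third, the results concern worst-case inputs and do not address random data models.

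---

# Supplementary Material

## A Cited Results

Besides standard tail bounds and the Schwartz–Zippel lemma, we use the following results.

**Isolation lemma** [16]. Give the elements of $[n]$ independent uniform weights in $[2n]$. Any fixed nonempty family of subsets of $[n]$ then has a unique member of minimum weight with probability at least $1/2$.

**Rado's theorem** [18]. Subspaces $E_1,\dots,E_j$ admit linearly independent representatives $g_i\in E_i$ if and only if $\dim\sum_{i\in J}E_i\ge|J|$ for all $J\subset[j]$.

**Large additive energy.** For $X,Y\subset\mathbb F_2^\nu$, let $\mathcal E(X,Y)$ count the quadruples with $x+y=x'+y'$, where $x,x'\in X$ and $y,y'\in Y$. There is an absolute constant $C_0\ge1$ with the following property. If $X\ne\emptyset$, $Q\ge2$ and $\mathcal E(X,X)\ge|X|^3/Q$, then some coset of a subspace $W$ with $|W|\le|X|$ contains at least $Q^{-C_0}|X|$ elements of $X$.

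This statement combines two theorems. The Balog–Szemerédi–Gowers theorem [21, Section 2.5] gives $X'\subset X$ with $|X'|\ge Q^{-O(1)}|X|$ and $|X'+X'|\le Q'|X'|$, where $Q'=Q^{O(1)}$. By [8], such a set is covered by at most $2Q'^{12}$ cosets of a subspace of size at most $|X'|$.

## B Proofs

### B.1 Proof of Lemma 1

**Existence of a solution.** Fix a proper coloring of $G$. A *candidate* selects from each block one of the $M$ variables of the prescribed color. Let $\xi_j$ be the $j$th column of $H_1$, viewed over $\mathbb Z$, stacked on the $j$th column of $H_2$. A candidate *survives* if its vectors $\xi_j$ sum to zero and it spans no edge of $\Gamma$. Before isolating forms are added, the indicator of a surviving candidate is a solution.

We can write $\xi_j=U_j-U_j'$, where all $U_j,U_j'$ are i.i.d. Here $U_j$ consists of 21 unit vectors and an element of $\Omega$. The characteristic function $\psi$ of $\xi_j$ therefore takes values in $[0,1]$. Let $p_i=\int\psi^i$, integrated against the Haar probability measure of the dual group. By Fourier inversion, a sum of $i$ of the $\xi_j$ equals zero with probability $p_i$, and it equals any other given value with probability at most $p_i$. Jensen's inequality gives $p_{w-i}\le p_w^{1-i/w}$.

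A sum of $w$ unit vectors in $\mathbb Z^q$ takes $\binom{q+w-1}{w}\le(6q/w)^w$ values. A sum of $w$ elements of $\Omega$ takes at most $w^{2w}$ values. Since $p_w$ is the collision probability of $U_1+\dots+U_w$,

$$p_w\ge\Theta^{-w},\qquad\text{where }\Theta=(6q/w)^{21}w^2=M/w^3.$$

Each candidate survives with probability $p_\star=p_w(1-\pi)^{\binom w2}$. Two candidates that share $i$ variables both survive with probability at most

$$p_w\,p_{w-i}\,(1-\pi)^{2\binom w2-\binom i2}\le p_\star^2\,\Theta^i\exp(\pi wi)\le p_\star^2\,(3w\Theta)^i.$$

The overlap of two independent uniform candidates has distribution $\mathrm{Bin}(w,1/M)$. The number $Z$ of survivors thus satisfies

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\Big(1+\frac{3w\Theta}{M}\Big)^w\le\exp(3/w).$$

Hence $Z>0$ with probability $1-o(1)$.

**Isolation.** Condition on $H_1,H_2,\Gamma$, and suppose there are $Z'\ge1$ solutions. Note that $Z'\le 2^n$.

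If $\mathbb F=\mathbb Q$, draw uniform weights $c_j\in[2n]$. For each $\lambda\in[2nw]$, list the single form $\sum_jc_jx_j-\lambda u$. By the isolation lemma, one of these choices leaves exactly one solution with probability at least $1/2$.

If $\mathbb F$ is finite, we argue as in [22]. Draw $n+1$ forms $\langle c,x\rangle-\lambda u$ with independent uniform $c\in\mathbb F^n$ and $\lambda\in\mathbb F$, and list every initial segment. Distinct solutions satisfy the first $\ell$ forms pairwise independently, each with probability $|\mathbb F|^{-\ell}$. For some $\ell$, the expected number $a=Z'|\mathbb F|^{-\ell}$ of remaining solutions lies in $(1/(2|\mathbb F|),1/2]$. Exactly one then remains with probability at least $a-a^2\ge1/(4|\mathbb F|)$. ∎

### B.2 Proof of Theorem 1

Put $\rho=\lceil w^{2/3}\rceil$. For $T\subset[n]$, let $W_T$ be the space of vectors in $\overline{\mathbb F}^n$ that are supported in $T$ and lie in $\ker H_1$. We prove one lemma for each random object, followed by an algebraic lemma.

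**Lemma 2.** *With probability $1-o(1)$, every $T$ with $|T|\le S$ contains pairwise disjoint, possibly empty, sets $J_1,\dots,J_\rho$ such that a vector in $W_T$ that vanishes on one of them is zero. In particular, $\dim W_T\le|T|/\rho$.*

*Proof.* Given a nonempty set $T$ of variables, partition its sockets in each layer into classes of equal value. Call $T$ *closed* if no class is a singleton. Join two variables of $T$ if a socket of one and a socket of the other form a class of size exactly two. The resulting connected components are the *pieces* of $T$. We first show that, with probability $1-o(1)$, every closed set of size at most $S$ has a piece of size at least $\rho$.

Fix a set of $s\le S$ variables and a layer. Prescribe the partial matching formed by the classes of size two, and let $b$ be the number of unmatched sockets. If the set is closed, these sockets fall into classes of size at least three, which can happen in at most $(2s)^b$ ways. Each resulting partition has at most $(2s-b)/2+b/3=s-b/6$ classes. Its probability is therefore at most $q^{-s-b/6}\le q^{-s}(2s)^{-b}$. Thus the set is closed, with prescribed matchings in all 21 layers, with probability at most $q^{-21s}$.

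Let $a_s$ count the 21-tuples of partial matchings on the sockets of $s$ labeled variables whose components all have fewer than $\rho$ variables. Let $c_\ell$ count the connected tuples on $\ell$ labeled variables. There are at most $2^{2\ell}(2\ell)^\ell=(8\ell)^\ell$ partial matchings on $2\ell$ sockets, so $c_\ell\le(8\ell)^{21\ell}$. Put $z=n/q^{21}=3\cdot6^{21}w^{-15}$. By the exponential formula for labeled structures, the expected number of closed sets of size at most $S$ without a large piece is at most

$$\sum_{s\ge1}\frac{a_sz^s}{s!}=\exp\Big(\sum_{1\le\ell<\rho}\frac{c_\ell z^\ell}{\ell!}\Big)-1.$$

For $\ell<\rho$ we have $z(8\ell)^{21}\le3\cdot48^{21}/w$. The expectation is therefore $O(1/w)$.

Now let $W$ be a nonzero subspace of $\ker H_1$. Its support is closed, since a singleton class gives a row of $H_1$ that forces a variable in the support to vanish on $W$. A class of size two that joins $j$ and $j'$ gives $x_j=\pm x_{j'}$ on $W$. Hence a vector of $W$ that vanishes at one element of a piece vanishes on the entire piece.

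Start with $W^{(0)}=W_T$. While $W^{(i-1)}\ne0$, choose a piece of its support of size at least $\rho$. Let $W^{(i)}$ be the subspace of $W^{(i-1)}$ that vanishes on this piece. The process ends at the zero space, and the chosen pieces are disjoint. Let $J_a$ consist of the $a$th element of every chosen piece. A vector of $W_T$ that vanishes on $J_a$ lies in each $W^{(i)}$ by induction, so it is zero. ∎

For the next two lemmas, fix an $H_1$ with this property, and fix the sets $J_a$ for each $T$.

**Lemma 3.** *With probability $1-o(1)$ over $\Gamma$, the following holds. Let $Z$ be a symmetric $n\times n$ matrix over $\overline{\mathbb F}$ whose rows lie in $\ker H_1$. Suppose it has between $1$ and $S$ nonzero rows, and $Z_{jj'}=0$ for every edge $jj'$ of $\Gamma$. Then some nonzero row of $Z$ has weight less than $Bw$.*

*Proof.* We first ignore $\Gamma$ and count the supports of such matrices that have $s$ nonzero rows and $\zeta\ge Bws$ nonzero entries. Let $T$ be the set of nonzero rows. All rows and columns of $Z$ lie in $W_T$.

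A matrix with rows and columns in $W_T$ is determined by its restriction to any one of the sets $J_a\times J_b$. Indeed, if the restriction is zero, then the rows indexed by $J_a$ are zero, and hence all columns are zero. These $\rho^2$ sets are disjoint, so one of them contains at most $f=\lfloor\zeta/\rho^2\rfloor$ nonzero entries of $Z$. Specifying $T,a,b$ and the positions of these entries thus confines $Z$ to a linear space $\mathcal Z$ of dimension at most $f$.

View the matrix entries as linear functionals on $\mathcal Z$. Among those that vanish at $Z$, choose a maximal independent set. It has at most $f$ elements. An entry vanishes at $Z$ exactly when it lies in the span of this set, so the set determines the support of $Z$.

For large $w$, the number of supports is therefore at most

$$n^s\rho^2(n^2+1)^{2f}\le n^{2s+6\zeta/\rho^2}\le\exp\Big(\frac{\zeta\ln w}{w}\Big(\frac{2\kappa}B+\frac{6\kappa}{w^{1/3}}\Big)\Big)\le\exp\Big(\frac{\zeta\ln w}{8w}\Big).$$

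Each support contains at least $(\zeta-s)/2\ge\zeta/4$ unordered pairs of distinct variables. It avoids $\Gamma$ with probability at most $\exp(-\zeta\ln w/(4w))$. For given $s$ and $\zeta$, the probability that some support avoids $\Gamma$ is thus at most

$$\exp\Big(-\frac{\zeta\ln w}{8w}\Big)\le w^{-B/8}=w^{-4\kappa}.$$

There are at most $n^3\le w^{3\kappa}$ pairs $(s,\zeta)$. Hence, with probability $1-o(1)$, every matrix in the statement has $\zeta<Bws$. ∎

**Lemma 4.** *With probability $1-o(1)$ over $H_2$, every $T$ with $|T|\le Bw$ satisfies $\dim(W_T\cap\ker H_2)<r_0$.*

*Proof.* For large $w$ we have $Bw\le S$, and Lemma 2 gives $k:=\dim W_T\le Bw/\rho\le w/2$. Choose a basis $z_1,\dots,z_k$ of $W_T$ with entries in $\mathbb F$, in reduced echelon form with pivots $j_1,\dots,j_k$. Condition on all the randomness of $H_2$ except $\omega_{j_1},\dots,\omega_{j_k}$. The vectors $H_2z_a$ are then independent, and each is uniform on a translate of $\Omega$.

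An affine subspace of dimension at most $w/2$ contains at most $w^{w/2}$ points of $\Omega$, and $|\Omega|\ge w^w$. Thus $H_2z_a$ lies in the span of its predecessors with conditional probability at most $w^{-w/2}$. A kernel of dimension at least $r_0$ requires this to happen for $r_0$ indices, which has probability at most

$$2^ww^{-r_0w/2}=2^ww^{-(\kappa+2)Bw}.$$

There are at most $(n+1)^{Bw}\le w^{(\kappa+1)Bw}$ sets $T$, so a union bound completes the proof. ∎

From now on, assume the conclusions of Lemmas 2–4, and let $e$ be the only solution.

**Lemma 5.** *Every $L\in\mathcal L_{t-1}$ with $|\Sigma(L)|\le Bw$ is trivial.*

*Proof.* Let $R$ be the quotient of $\mathbb F[x]$ by $I$ and by the variables outside $\Sigma(L)$. Then $L$ is a functional on the graded component $R_{t-1}$. Let $W$ be the space of vectors supported in $\Sigma(L)$ on which all linear generators of $I$ vanish. Its dimension $r$ is less than $r_0$ by Lemma 4. Choose variables $y_1,\dots,y_r$ among the $x_j$ that form coordinates on $W$. They generate $R$.

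For $b\in\{0,1\}^r$, let $z_b\in W$ be the point with coordinates $b$, and put

$$E_b=\prod_{a:\,b_a=1}y_a\prod_{a:\,b_a=0}(u-y_a).$$

Then $\sum_bE_b=u^r$. By (2.1) we have $y_aE_b=b_auE_b$ in $R$. Hence every form $g$ of degree $i$ satisfies

$$gE_b=g(z_b)\,u^iE_b.\tag{B.1}$$

Also by (2.1), every monomial in $y_1,\dots,y_r$ of degree $t-1=2r_0$ is a multiple of $u^r$ in $R$. Therefore $R_{t-1}$ is spanned by the elements $u^{t-1-r}E_b$, where $t-1-r\ge2$.

Apply (B.1) to $g=u$ and to each quadratic generator of $I$. This shows that $u^2E_b=0$ unless $z_b$ is a solution. Thus $\dim R_{t-1}\le1$, and $R_{t-1}\ne0$ requires $e\in W$. In that case $\mathrm{ev}_e$ is a nonzero functional on $R_{t-1}$, and $L$ is a multiple of it. ∎

*Proof of Theorem 1.* We make two observations about $L\in\mathcal L_t$.

(i) *If $L\ne0$ and $|\Sigma(L)|\le S$, then $L$ has a nonzero trivial slice.* Extend $L$ linearly to $\overline{\mathbb F}$. Since this field is infinite, there is a form $g$ of degree $t-2$ on which none of the nonzero functionals $x_j\cdot x_{j'}\cdot L$ vanishes. Put $Z_{jj'}=L(x_jx_{j'}g)$. Row $j$ of $Z$ has support $\Sigma(x_j\cdot L)$, so the nonzero rows are indexed by $\Sigma(L)$. Because $L$ vanishes on $I$, the matrix $Z$ satisfies the hypotheses of Lemma 3. Some nonzero slice therefore has $|\Sigma(x_j\cdot L)|<Bw$, and it is trivial by Lemma 5.

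(ii) *If $x_j\cdot L=c\,\mathrm{ev}_e$ with $c\ne0$, then $e_j=1$ and $\Sigma(L)$ contains the support of $e$.* For every $j'$ with $e_{j'}=1$, we have $x_{j'}\cdot x_j\cdot L=c\,\mathrm{ev}_e\ne0$, and so $j'\in\Sigma(L)$. Take $j'$ in the block of $j$. Then $j'=j$, since otherwise $x_jx_{j'}\in I$.

Now let $L$ be nontrivial, and suppose that $|\Sigma(L)|\le S$. By (i), $x_j\cdot L=c\,\mathrm{ev}_e$ for some $j$ and some $c\ne0$. Put $L'=L-c\,\mathrm{ev}_e$, which is nonzero. By (ii), we have $e_j=1$, $x_j\cdot L'=0$ and $\Sigma(L')\subset\Sigma(L)$. Applying (i) to $L'$ gives $x_{j'}\cdot L'=c'\,\mathrm{ev}_e$ with $c'\ne0$. Then $x_j\cdot x_{j'}\cdot L'=c'\,\mathrm{ev}_e\ne0$, which contradicts $x_j\cdot L'=0$.

Hence $L$ has more than $S$ nonzero slices. By (ii), at most $w$ of them are trivial. ∎

### B.3 Proof of Theorem 2

The main step doubles the dimension and increases the exponent by a constant.

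**Lemma 6.** *Fix $\beta\in(0,1/4)$, and put $g=\lceil8/\beta^2\rceil$ and $\eta=\beta^2/(96C_0+32)$. Let $R_1,\dots,R_g$ be independent uniform $\nu\times\nu$ matrices over $\mathbb F_2$. Consider the $g+3$ maps that send $(x,y)\in\mathbb F_2^\nu\times\mathbb F_2^\nu$ to*

$$x,\qquad y,\qquad x+y,\qquad x+R_ay\quad(a\in[g]).$$

*With probability $1-o(1)$, their kernels, which have dimension $\nu$, form a $(\delta,\delta+\eta)$-spreading family for every $\delta\in[2\beta,1-2\beta]$.*

*Proof.* **Dimension expansion.** For a subspace $W\subset\mathbb F_2^\nu$, let $W_a=\{y\in W:R_ay\in W\}$. We claim that, with probability at least $1-2^{-\nu^2}$, every $W$ of dimension $h\in[\beta\nu,(1-\beta)\nu]$ has an index $a$ with

$$\dim W-\dim W_a>\beta^2\nu/4.\tag{B.2}$$

Put $r=\lfloor\beta^2\nu/4\rfloor\le h/2$. If (B.2) fails for $a$, then $R_a$ maps some subspace of $W$ of codimension $r$ into $W$. This has probability at most $2^{\nu r}2^{-(h-r)(\nu-h)}\le2^{-\beta^2\nu^2/4}$. Failure for every $a$ therefore has probability at most $2^{-2\nu^2}$. There are at most $2^{\nu^2}$ subspaces, which proves the claim.

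**Locating a subspace.** Put $P=2^{\delta\nu}$ and $\Delta=2^{2\eta\nu}$. Suppose that $U\ne\emptyset$, that every nonempty fiber in $U$ of each of the maps has at least $P$ elements, and that $|U|<P^2\Delta$. Each map then takes at most $P\Delta$ values on $U$.

Let $X,Y,Z$ be the images of $U$ under the first three maps. A fiber of the second map shows that $|X|\ge P$, and hence $|U|\ge P^2$. The fibers of the third map give $\mathcal E(X,Y)\ge P|U|\ge P^3$. By Cauchy–Schwarz,

$$\mathcal E(X,Y)^2\le\mathcal E(X,X)\,\mathcal E(Y,Y)\le\mathcal E(X,X)\,|Y|^3.$$

Thus $\mathcal E(X,X)\ge P^3/\Delta^3\ge|X|^3/\Delta^6$. By Appendix A, for large $\nu$ there is a subspace $W$ with $|W|\le P\Delta$ and a coset $x_0+W$ that contains at least $P\Delta^{-6C_0}$ elements of $X$. The set $U_1=\{(x,y)\in U:x\in x_0+W\}$ then has at least $P^2\Delta^{-6C_0}$ elements.

For a coset $b$ of $W$, let $n_b$ count the points of $U_1$ with $y\in b$. A point is determined by $y$ and $x+y$, so $n_b\le|Y\cap b|\,|Z\cap(x_0+b)|$. Cauchy–Schwarz gives $\sum_b\sqrt{n_b}\le P\Delta$, and therefore

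$$\max_bn_b\ge\Big(\frac{|U_1|}{P\Delta}\Big)^2\ge P^2\Delta^{-12C_0-2}.$$

So there is a set $U_2\subset U$ of at least this size inside a single coset of $W\times W$. In particular $P\Delta^{-6C_0-1}\le|W|\le P\Delta$. By the choice of $\eta$, this places $\dim W$ in $[\beta\nu,(1-\beta)\nu]$.

**The contradiction.** On $U_2$, the map $x+R_ay$ takes at most $P\Delta$ values, and its fibers have at most $|W_a|$ elements. Hence

$$|W_a|\ge P\Delta^{-12C_0-3}\ge|W|\,\Delta^{-12C_0-4}=|W|\,2^{-\beta^2\nu/4}$$

for every $a$. This contradicts (B.2). ∎

*Proof of Theorem 2.* Spreading families compose. Take a $(\delta',\delta'')$-spreading family in $V$, and place a $(\delta,\delta')$-spreading family inside each of its members. The inner subspaces together are $(\delta,\delta'')$-spreading in $V$. To see this, apply the inner property to $(U-\sigma)\cap V'$ for each $\sigma\in U$ and each outer member $V'$, and then apply the outer property.

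Take $\beta=\min(1/600,\theta/2)$. Start with $\delta=1/300$, and compose the families of Lemma 6 for the dimensions $\nu,2\nu,4\nu,\dots$. Each step adds $\eta$ to the exponent. Stop at the first step $\ell$ after which the exponent exceeds $1-2\beta$, so that $\ell\le\lceil1/\eta\rceil$. With $K=2^\ell$ and $\tau_1=(g+3)^\ell$, we obtain a $(1/300,1-\theta)$-spreading family of $\tau_1$ subspaces of $\mathbb F_2^{K\nu}$.

Finally, the $p$ coordinate factors of $(\mathbb F_2^{K\nu})^p$ are $(\delta,\delta)$-spreading for every $\delta$. Indeed, the last coordinate takes at least $2^{\delta K\nu}$ values on $U$, and induction on $p$ applies after fixing each of them. One more composition proves the theorem. ∎

### B.4 Proof of Theorem 3

**Choosing the constants.** Put $\theta=\gamma/3$, and take $K,\tau_1$ from Theorem 2. Choose an integer $A\ge\tau_1/\theta$. This fixes $t$. Then choose an integer $p\ge t/\theta$. We use Section 2 with $V=\mathbb F_2^{pK\nu}$ and the $\tau=p\tau_1$ subspaces of Theorem 2, and we list one pair $(\mathcal C,\varphi)$ for each choice of isolating forms. Since $|V|\ge n^p\ge w^{Ap}$,

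$$w^\tau\le|V|^\theta,\qquad n^t\le|V|^\theta.\tag{B.3}$$

All these exponents are constants, so a basis of $\mathcal C$ can be computed in polynomial time.

The length $N_0(w)$ is polynomially bounded, and $N_0(w+1)=O(N_0(w))$. We add isolated vertices to $G$ until $w$ is the largest integer with $N_0(w)\le N$. We then append $N-N_0$ zero coordinates. This gives

$$|V|\le N=O(|V|^{1+\theta}).\tag{B.4}$$

Taking $C$ large ensures that this padding is possible and that the resulting $w$ is large.

Suppose that $G$ is 3-colorable. With probability at least $c_{\mathbb F}-o(1)$, the conclusions of Lemma 1 and Theorems 1 and 2 all hold. Fix isolating forms that leave exactly one solution $e$.

**The sparse vector.** Let $\alpha_{i,0}$ be the indicator function of $\{0\}\subset V$. For $b=1,2$, let $\alpha_{i,b}$ be the indicator function of $\{h_{i,b}(j):e_j=1\}$. For every function $f:V\to\mathbb F$,

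$$\Psi_{i,b}(f\,\mathrm{ev}_e)=(\alpha_{i,b}*f)\,\mathrm{ev}_e,$$

where $*$ denotes convolution on $V$. Define $v$ by

$$P_a=(\alpha_{1,a_1}*\dots*\alpha_{\tau,a_\tau})\,\mathrm{ev}_e.$$

Convolution is commutative, so (2.2) holds. Condition (2.3) also holds, and $\varphi(v)=1$. The values $P_{\mathbf 0}(0)(u^{t-1}x_j)=e_j$ reveal a proper coloring.

Each of these convolutions is a sum of at most $w^\tau$ indicators of single points. The vector $\mathrm{ev}_e$ has at most $n^t$ coordinates, all equal to 0 or 1. By (B.3) and (B.4), the weight of $v$ is at most $3^\tau w^\tau n^t=O(|V|^{2\theta})$, which is at most $N^\gamma$ for large $w$. Over $\mathbb Q$, the vector $v$ is integral and its $\ell_1$ norm obeys the same bound.

**Vectors whose entries are all trivial.** Suppose that $P\in\mathcal C$ has $P_a=f_a\,\mathrm{ev}_e$ for all $a$, with scalar functions $f_a$. By (2.3), $f_{\mathbf 0}$ is a multiple of the indicator of $\{0\}$. If $a'$ is obtained from $a$ by replacing a nonzero $a_i$ with $0$, then (2.2) gives $f_a=\alpha_{i,a_i}*f_{a'}$. By induction on the number of nonzero coordinates of $a$, the vector $P$ is a multiple of $v$.

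**All other vectors.** Let $P\in\mathcal C\setminus\mathbb Fv$. By the previous paragraph, the set

$$U=\{\sigma\in V:P_a(\sigma)\text{ is nontrivial for some }a\}$$

is nonempty. Fix a nontrivial $P_a(\sigma)$ and an index $i\in[\tau]$. Choose $b\in\{1,2\}\setminus\{a_i\}$, and let $a'$ be $a$ with its $i$th coordinate replaced by $b$.

Let $x_j\cdot P_a(\sigma)$ be a nontrivial slice. It occurs as a term of the equation $\Psi_{i,b}P_a=\Psi_{i,a_i}P_{a'}$, evaluated at $\sigma+h_{i,b}(j)$. Trivial moment vectors form a subspace, so some other term of this equation is also nontrivial. Applying a linear form to a trivial moment vector gives a trivial one. The other term therefore comes from a point of $U$. This point has the form

$$\sigma+h_{i,b}(j)+g,\qquad g\in\mathcal S_i\setminus\{h_{i,b}(j)\}.$$

The point determines the unordered pair $\{h_{i,b}(j),g\}$, so it arises from at most two indices $j$. Theorem 1 now gives

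$$|U\cap(\sigma+V_i)|\ge\frac{S-w}2\ge|V_i|^{1/300}.$$

The last inequality holds for large $w$ because $|V_i|\le(4n+2)^2\le36S^{252}$.

By Theorem 2, $\|P\|_0\ge|U|\ge|V|^{1-\theta}$. By (B.4), $N^{1-\gamma}=O(|V|^{1-2\theta})$. Hence $\|P\|_0\ge N^{1-\gamma}$ for large $w$. ∎

### B.5 Proof of Theorem 4

We construct a matrix whose rows are as independent as $v$ allows, and we take the dataset to be its Gale dual.

**Parameters.** Put

$$\theta=\gamma^2/10,\qquad r=\lceil\mu^{1-\gamma}\rceil,\qquad N=\lceil(D/d)\mu^{\gamma/2}\rceil.$$

Then $D^{\gamma^2/2}\le N\le D$. Taking $D$ to be a large polynomial in the size of the graph, we can apply Theorem 3 over $\mathbb Q$ with length $N$ and parameter $\theta$. Let $(\mathcal C,\varphi)$ be $\theta$-good, and put $k=\dim\mathcal C$ and $m=D+kr$. We may assume $k\ge2$, since otherwise $v$ is found directly. Because $\mu D/d\le2(D-d)$,

$$kr\le Nr\le8(D-d)\mu^{-\gamma/2}.\tag{B.5}$$

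In particular, $m\le2D$ for large $D$.

**Sampling subspaces.** For each $i\in[m]$, sample $s=\lceil N^{2\theta}\rceil$ independent uniform coordinates. Let $E_i\subset\mathcal C^*$ be the span of the corresponding coordinate functionals, and put $E_J=\sum_{i\in J}E_i$. Call $i$ *active* if some element of $E_i$ is nonzero at $v$. We claim that, with probability $1-o(1)$, every $J\subset[m]$ satisfies

$$\dim E_J\ge\begin{cases}\min(|J|,k)&\text{if $J$ contains an active index},\\ \min(|J|,k-1)&\text{otherwise}.\end{cases}\tag{B.6}$$

Fix $J$ of size $j\le k$, and reveal its $js$ coordinates one at a time. As long as the common kernel of the revealed functionals is not contained in $\mathbb Qv$, it contains a vector of weight at least $N^{1-\theta}$. The next coordinate then increases the dimension of their span with probability at least $N^{-\theta}$. By a Chernoff bound, except with probability $\exp(-jN^\theta/8)$, either $\dim E_J\ge j$ or the common kernel of $E_J$ lies in $\mathbb Qv$.

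In the second case $\dim E_J\ge k-1$, and $\dim E_J=k$ if $J$ contains an active index. Since $\sum_{j\ge1}m^j\exp(-jN^\theta/8)=o(1)$, this proves (B.6) for all sets of size at most $k$. For a larger set, pass to a subset of size $k$ that retains an active index if there is one.

The expected number of active indices is at most

$$msN^{\theta-1}\le4d\,D^{3\theta}\mu^{-\gamma/2}=o(d).$$

So there are at most $d$ of them with probability $1-o(1)$. For each $b\in\{0,\dots,m\}$, we form one instance by replacing $E_1,\dots,E_b$ with $\mathcal C^*$. This preserves (B.6). Increasing $b$ by one adds at most one active index, and all indices are active when $b=m$. Some $b$ therefore gives exactly $d+r$ active indices. The reduction tries every $b$, and we analyze this one.

**Choosing rows.** View $E_i^r$ as a space of functionals on $\mathcal C^r$. It is spanned by $r$ copies of the coordinate functionals that span $E_i$. Let $g_i\in E_i^r$ be a combination of these with independent uniform coefficients in $[4^m]$. Let $Y\in\mathbb Q^{m\times kr}$ have rows $g_i$, written in a basis of $\mathcal C^r$. With probability $1-o(1)$,

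$$\text{a set $J$ of $kr$ rows of $Y$ is independent if and only if it contains at least $r$ active indices.}\tag{B.7}$$

For necessity, note that inactive rows vanish on $(\mathbb Qv)^r$. They span a space of dimension at most $(k-1)r$.

For sufficiency, suppose that $J$ has at least $r$ active indices, and let $J'\subset J$. We have $|J'|\le kr$, and $|J'|\le(k-1)r$ if $J'$ has no active index. In both cases (B.6) gives $r\dim E_{J'}\ge|J'|$. By Rado's theorem, the determinant of the rows in $J$ is a nonzero polynomial in the random coefficients. Its degree is at most $m$. The Schwartz–Zippel lemma and a union bound over $J$ bound the failure probability by $m2^{-m}$.

**The dataset.** By (B.7), $Y$ has rank $kr$. Compute a matrix $X\in\mathbb Q^{D\times m}$ whose kernel is the column space of $Y$, and let the dataset be the columns of $X$. A dependency among the columns outside $J$ is a nonzero vector $Yz$ that vanishes on $J$. Thus $D$ columns of $X$ are independent exactly when the complementary $kr$ rows of $Y$ are independent. By (B.7), this happens exactly when at most $d$ of the $D$ columns are active.

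There are $D-d+(k-1)r\ge D-d$ inactive columns. Any set of at most $D$ columns with at most $d$ active ones therefore extends to an independent set of size $D$. In particular, the active columns span a space of dimension at least $d$. They also satisfy the $r$ independent relations given by the image of $(\mathbb Qv)^r$ under $Y$. Hence they span a subspace $L_\star$ of dimension exactly $d$.

Any $d+1$ columns that include an inactive one are independent. So the inliers are exactly the active columns, and no other $d$-dimensional subspace contains $d+1$ points. This proves promises 1 and 3. Promise 2 follows from (B.5), since

$$\mathsf{SNR}\ge\frac{D-d}{D-d+kr}\ge1-8\mu^{-\gamma/2}.$$

**Recovering $v$.** The subspace $L_\star$ identifies the set $O$ of inactive indices, which has at least $k-1$ elements. By (B.6), the common kernel of $E_O$ is exactly $\mathbb Qv$. Normalizing by $\varphi$ gives $v$. ∎

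### B.6 Proof of Theorem 5

Apply Theorem 3 over $\mathbb F_2$ with parameter $\theta=\gamma/4$ and length $N=d$. Write $y=X\beta+v$ as in (4.1), where $X$ has $k<d$ columns.

To generate a labeled example, draw $s=\lceil d^{2\theta}\rceil$ independent uniform rows of $(X,y)$ and add them with independent uniform coefficients in $\mathbb F_2$. Then append $d-k$ uniform bits to the feature vector. Generate $m=\lceil d^{2C+2}\rceil$ examples independently.

Let $z\in\mathbb F_2^d$ be nonzero. If $z$ involves an appended bit, its value on an example is uniform. Otherwise, its value is uniform conditional on some sampled row meeting the support of the corresponding codeword. All $s$ rows miss this support with probability at most $(1-d^{-\theta})^s\le\exp(-d^\theta)$. By Hoeffding's inequality, the empirical frequency deviates from its mean by more than $d^{-C}/2$ with probability at most $2\exp(-d^2/2)$. A union bound over $z$ shows that the sample is $d^{-C}$-balanced with probability $1-o(1)$.

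The parity $(\beta,0)$ can mislabel an example only if a sampled row meets the support of $v$. This has probability at most $sd^{\theta-1}\le2d^{3\theta-1}$. By Markov's inequality, the mislabeled fraction is at most $d^{4\theta-1}=d^{-1+\gamma}$ with probability $1-o(1)$. Balance makes $(\beta,0)$ the only parity with this property. A solver therefore returns $\beta$, and $v=y-X\beta$. ∎

### B.7 Proof of Theorem 6

Apply Theorem 3 over $\mathbb Q$ with parameter $\theta=\gamma/2$. Let $\Lambda=\mathcal C\cap\mathbb Z^N$. We have $v\in\Lambda$ and $\|v\|_p\le\|v\|_1\le N^\theta$. Every vector of $\Lambda$ that is not parallel to $v$ has at least $N^{1-\theta}$ nonzero integer entries. Its norm is therefore at least

$$N^{(1-\theta)/p}\ge N^{1/p-\theta}\ge N^{1/p-\gamma}\|v\|_p.$$

Since $\varphi$ is integer-valued on $\Lambda$ and $\varphi(v)=1$, the vectors of $\Lambda$ parallel to $v$ are its integer multiples. The shortest nonzero vectors of $\Lambda$ are thus $\pm v$. A basis of $\Lambda$ can be computed in polynomial time from the Hermite normal form [10]. This proves the second statement.

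In the same way, compute a basis $X$ of the lattice $\Lambda\cap\ker\varphi$ and a vector $y\in\Lambda$ with $\varphi(y)=1$. If this lattice is zero, then $v=y$. Otherwise $y=X\beta+v$ for an integer vector $\beta$. The bound above gives $\lambda_1(X)\ge N^{1/p-\gamma}\|v\|_p$, so the promise of the first statement holds. For large $N$, the promised radius is less than $\lambda_1(X)/2$, which makes $\beta$ unique. A solver therefore returns $\beta$, and $v=y-X\beta$. ∎
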